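# The High-Probability Sample Complexity of Representative Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In representative arm identification (RAI), $N$ bandit arms are grouped by rank into clusters, and the learner must return a prescribed number of arms from each cluster with error probability at most $\delta$. Gharat, Yadav, Karamchandani and Nair gave a lower bound on the expected stopping time and upper bounds that hold with probability $1-\delta$, and asked for a tighter lower bound. We show that their two bounds can both be tight on one instance while differing by a factor of order $N$. We then determine how far high-probability bounds can be improved as $\delta\to0$. For every RAI task and every instance, we prove a lower bound that measures how cheaply noise can disguise the instance as a harder one. An algorithm with no knowledge of the means matches this bound within a factor $O(\log^2N)$, and no algorithm matches it within $o(\log^2N)$ on all instances. Along the way, we give a gap formula for the optimal expected sample complexity that is tight up to a universal constant.

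## 1 Introduction

In fixed-confidence pure exploration, a learner samples the arms of a stochastic multi-armed bandit until it can answer a question about their means with error probability at most $\delta$. Lower bounds usually concern the expectation of its stopping time, while guarantees for elimination algorithms usually concern the $(1-\delta)$-quantile. For best arm identification, the two criteria agree up to constants as $\delta\to0$ [3, 4].

Gharat et al. [1] introduced the RAI problem, which contains best arm identification, coarse ranking, and the selection of any $M$ of the top $K$ arms [5]. They prove an expectation lower bound and high-probability upper bounds, and compare them while noting that the criteria differ. Their first open problem asks for a tighter lower bound that remains interpretable. The optimal expected complexity is known from Degenne and Koolen [2], but only as the value of a game.

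When many answers are correct, the difference between the criteria matters. A few arms may allow a very cheap proof that some answer is correct. Finding these arms has a negligible expected cost as $\delta\to0$, but finding them with probability $1-\delta$ can be the dominant cost.

The closest earlier result is due to Saad, Thuot and Verzelen [6], who exhibit such a gap for Condorcet winner identification in dueling bandits. They prove quantile lower bounds over local classes of instances and match them up to polylogarithmic factors. Katz-Samuels and Jamieson [7] study the cost of finding good arms without verifying them, and Balagopalan et al. [8] study stopping-time tails for best arm identification. For finding one good arm in an infinite pool with a fixed budget, Grossman and Moshkovitz [9] and Gong and Sellke [10] identify a $(\log\log(1/\delta))^2$ overhead. Our $\log^2N$ factor comes from the same mechanism. None of these works gives an instance-wise characterization for RAI.

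We provide one, for any number of clusters. We define a complexity $H_\beta$ that bounds the $(1-\delta^\beta)$-quantile of the stopping time from below (Theorem 1), and express its main ingredient through gaps (Theorem 2). We give an algorithm within $O(\log^2N)$ of this bound (Theorem 3), and show that the order of this factor cannot be reduced (Theorem 4). The main technical step is that, for RAI, a mixture of easy instances cannot be concentrated near a hard one (Lemma 4).

## 2 Problem Formulation

A task consists of cluster sizes $c=(c_1,\dots,c_m)$ summing to $N$, with $m\ge2$, and requirements $0\le r_i\le c_i$, not all zero. Put $K_i=c_1+\dots+c_i$ and $K_0=0$. For $x\in\mathbb R^N$, let $x^\downarrow=(x_{(1)},\dots,x_{(N)})$ be its nonincreasing rearrangement.

A mean vector $\mu$ is an *instance* if $\mu_{(K_i)}>\mu_{(K_i+1)}$ for $0<i<m$. Cluster $i$ consists of the arms with ranks in $(K_{i-1},K_i]$. An *answer* $O=(O_1,\dots,O_m)$ consists of disjoint sets of arms with $|O_i|=r_i$. It is correct if each $O_i$ lies in cluster $i$. An algorithm is $\delta$-PC if, on every instance, it stops with a wrong answer with probability at most $\delta$.

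As in [1], the lower bounds use Gaussian rewards with standard deviation $1/2$. The upper bound holds for all $\frac12$-subGaussian rewards, meaning $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2/8}$ for all $t$.

Write $L=\ln(1/\delta)$ and let $\tau$ be the stopping time of an algorithm $\mathcal A$. For fixed $\beta\in(0,1]$, our performance measure is
$$Q_{\beta,\delta}(\mathcal A,\mu)=\inf\{t:\ \mathbb P_{\pi\mu}(\tau>t)\le\delta^\beta\text{ for every relabelling }\pi\text{ of the arms}\}.$$
Taking relabellings into account is standard [7, 11]. Any high-probability bound that ignores arm labels, including those of [1], is a bound on $Q_{1,\delta}$.

We recall those bounds for comparison. The gap $\Delta_a$ is the distance from $\mu_a$ to the nearest mean in another cluster. The bottleneck gap $\Delta_{\mathcal I}$ is the minimum, over clusters with $r_i>0$, of the $r_i$-th largest gap in the cluster. For bounded means and $\delta\to0$, [1] proves
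$$\mathbb E\tau\ge\frac{(1-o(1))L}{2\Delta_{\mathcal I}^2},\qquad Q_{1,\delta}=O\Big(\sum_a\frac{L}{\max\{\Delta_a,\Delta_{\mathcal I}\}^2}\Big).\tag{1}$$
The first holds for every $\delta$-PC algorithm, and the second for the two algorithms of [1].

## 3 Lower Bound

Let $\neg O$ be the closure of the set of vectors with distinct coordinates for which $O$ is wrong. It contains every instance for which $O$ is wrong. For a probability vector $w$, write $\|x\|_w^2=\sum_aw_ax_a^2$. Throughout, $1/0=\infty$.

**Definition 1 (Characteristic Time [2]).** For $x\in\mathbb R^N$, let
$$\rho(x)=\max_O\max_w\inf_{\lambda\in\neg O}\|x-\lambda\|_w,\qquad T^*(x)=\frac1{2\rho(x)^2}.$$

The quantity $T^*(\mu)$ is the optimal limit of $\mathbb E\tau/L$ [2]. To treat quantiles, we also need the cost of making $\mu$ look like another vector $\nu$.

**Definition 2 (Hiding Distance).** With the minimum taken over doubly stochastic matrices $D$, let
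$$d(\nu,\mu)^2=\min_D\max_a\sum_bD_{ab}(\nu_a-\mu_b)^2.$$
The *high-probability complexity* of $\mu$ is
$$H_\beta(\mu)=\sup_{\nu\in\mathbb R^N}\min\Big\{T^*(\nu),\ \frac{\beta}{2d(\nu,\mu)^2}\Big\}.$$

Here $D_{ab}$ represents the probability that the arm appearing to have mean $\nu_a$ really has mean $\mu_b$. For example, an arm of mean $\Delta$ can be hidden among $n$ arms of mean $0$ at distance $\Delta/\sqrt{n+1}$.

**Theorem 1.** *For every RAI task, Gaussian instance $\mu$, and $\beta\in(0,1]$, every family of $\delta$-PC algorithms satisfies*
$$\liminf_{\delta\to0}\frac{Q_{\beta,\delta}(\mathcal A,\mu)}{L}\ge H_\beta(\mu).$$

The theorem applies even to algorithms designed for the multiset of means of $\mu$. All four theorems are proved in Appendix A.

Both $\rho$ and $d$ are permutation invariant and $1$-Lipschitz for the sup norm in each argument. Birkhoff's theorem and the rearrangement inequality give
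$$\|\nu^\downarrow-\mu^\downarrow\|_2^2\le N\,d(\nu,\mu)^2.\tag{2}$$
Hence $\rho(\mu)\le\rho(\nu)+\sqrt N\,d(\nu,\mu)$, and so
$$T^*(\mu)\le H_\beta(\mu)\le(1+\sqrt{\beta N})^2\,T^*(\mu).\tag{3}$$
Thus $H_\beta$ reduces to the characteristic time as $\beta\to0$. Section 5 shows that both ends of (3) are attained up to constants.

We next express $T^*$ through gaps.

**Definition 3 (Plan Cost).** Let $x_1\ge\dots\ge x_N$. A *plan* chooses the following for each cluster with $r_i>0$:

- a window $W_i=\{p_i,\dots,q_i\}\subseteq(K_{i-1},K_i]$ of $r_i$ consecutive ranks;
- if $i<m$, a lower anchor $l_i\in(q_i,K_i+1]$, with slack $s_i^-=K_i+2-l_i$;
- if $i>1$, an upper anchor $u_i\in[K_{i-1},p_i)$, with slack $s_i^+=u_i+1-K_{i-1}$.

Its cost, omitting terms with absent anchors, is
$$\sum_i\sum_{a\in W_i}\Big[\frac1{(x_{u_i}-x_a)^2}+\frac1{(x_a-x_{l_i})^2}\Big]+\sum_{b=1}^N\max_i\phi_i(b),$$
where
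$$\phi_i(b)=\begin{cases}1/\big(s_i^-(x_{q_i}-x_b)^2\big)&b>K_i,\\ 1/\big(s_i^+(x_b-x_{p_i})^2\big)&b\le K_{i-1},\\ 0&\text{otherwise.}\end{cases}$$
Let $V(x)$ be the least cost of a plan. For unsorted $x$, put $V(x)=V(x^\downarrow)$.

**Theorem 2.** *For every RAI task and every $x\in\mathbb R^N$, we have $V(x)/20\le T^*(x)\le4V(x)$.*

The first sum pays for sampling the representatives, and the second for sampling their competitors. With slack $s$, at least $s$ competitors must be misjudged before the answer fails, so each needs only a $1/s$ share of the evidence. For $M$ out of the top $K$ arms, the formula reads
$$V(\mu)=\min_{M<l\le K+1}\Big[\sum_{a\le M}\frac1{(\mu_{(a)}-\mu_{(l)})^2}+\frac1{K+2-l}\sum_{b>K}\frac1{(\mu_{(M)}-\mu_{(b)})^2}\Big].$$
Theorem 2 answers the open problem of [1] for the expected stopping time. It also lets us replace $T^*$ by $V$ in $H_\beta$, at the price of a universal constant.

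## 4 Algorithm

It is convenient to work with
$$\gamma_\beta(x)=(2H_\beta(x))^{-1/2}=\inf_\nu\max\{\rho(\nu),\ d(\nu,x)/\sqrt\beta\},$$
which is $\beta^{-1/2}$-Lipschitz for the sup norm. The routine $\mathrm{Probe}(w,n)$ pulls each arm $a$ exactly $\lfloor nw_a\rfloor+1$ times and returns the empirical means of these fresh samples. We call $n$ its *size*.

The algorithm runs in stages with doubling budgets. Each stage has three components:

- It keeps multiplicative weights [12] on a grid of mean vectors that are easy for the current budget. If these candidates disagree about an arm, it samples that arm.
- Otherwise it tries to verify the answer suggested by their average. The separation of search from verification follows [13].
- Verification uses probes of doubling sizes and is abandoned when two consecutive probes disagree. This is a vector form of the moving thresholds of [9, 10].

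**Algorithm 1: Search and Verify for RAI**

**Input:** $c,r,\delta,\beta$. Set $J=\lceil5\log_2N\rceil$. For stages $k=1,2,\dots$:

1. Set $B=2^k$, $\kappa=\sqrt{(L+N+k)/B}$, $\varepsilon=\kappa\sqrt\beta$, and $n_j=2^{j-J}B$.
2. Let $\hat y=\mathrm{Probe}(\text{uniform},B)$ and $\mathcal X=\hat y+[-N\varepsilon,N\varepsilon]^N$.
3. Let $\Theta=\{\theta\in\mathcal X\cap(\hat y+\frac\varepsilon2\mathbb Z^N):\gamma_\beta(\theta)\ge102J\kappa\}$, with weights $\omega(\theta)=1$. If $\Theta$ is empty, end the stage.
4. While the episodes of this stage have total probe size at most $40B$, run an *episode*:
   - **(a)** Let $\nu$ be the mean of $\theta$ under the normalized weights. If some coordinate $\theta_a$ has variance above $\varepsilon^2$, let $w$ be the unit mass at $a$ and call the episode a *search*. Otherwise let $(O,w)$ attain $\rho(\nu)$.
   - **(b)** Let $y^0$ be $\mathrm{Probe}(w,n_0)$, clipped coordinatewise to $\mathcal X$.
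   - **(c)** If the episode is a search, or $\|y^0-\nu\|_w>\varepsilon$, multiply each $\omega(\theta)$ by $1-\|\theta-y^0\|_w^2/(8N^2\varepsilon^2)$ and end the episode.
   - **(d)** For $j=1,\dots,J$, let $y^j=\mathrm{Probe}(w,n_j)$. End the episode as soon as $\|y^j-y^{j-1}\|_w>\varepsilon$.
   - **(e)** Let $y=\mathrm{Probe}(w,B)$. If $\inf_{\lambda\in\neg O}\|y-\lambda\|_w>\kappa$, stop and **output** $O$. Otherwise end the stage.

**Theorem 3.** *Algorithm 1 is $\delta$-PC. There is a universal constant $C$ such that, for every RAI task, instance $\mu$, and $\beta\in(0,1]$,*
$$\limsup_{\delta\to0}\frac{Q_{\beta,\delta}(\text{Algorithm 1},\mu)}L\le C\,(\ln N)^2\,H_\beta(\mu).$$

The factor does not depend on the number of clusters, the requirements, or the gaps. The algorithm serves to establish a statistical limit: its grid has exponential size, and we have not optimized its constants. The next result shows that the order of the factor is optimal.

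**Theorem 4.** *Let $8$ divide $N$, and consider identifying one of the top $3N/4$ arms. For every family of $\delta$-PC algorithms, there is a Gaussian instance $\mu$ with $H_1(\mu)\le100$ and*
$$\limsup_{\delta\to0}\frac{Q_{1,\delta}(\mathcal A,\mu)}L\ge\frac{\lfloor\frac12\log_2N\rfloor^2}{100}.$$

## 5 Case Studies

We evaluate $H_\beta$ on two families of instances. Table 1 collects the results.

**A few outstanding arms.** Take the task of Theorem 4 and $1\le k\le N/4$. We first show that
$$\mu_{(k)}-\mu_{(N/2+1)}\ge\Delta\quad\Longrightarrow\quad T^*(\mu)\le\frac{48}{\Delta^2},\qquad H_\beta(\mu)\le\frac{\max\{48,\ 16\beta N/k\}}{\Delta^2}.\tag{4}$$
Suppose $d(\nu,\mu)^2\le k\Delta^2/(32N)$. By (2), fewer than $k/2\le N/8$ sorted coordinates move by more than $\Delta/4$. Hence $\nu_{(1)}-\nu_{(5N/8)}\ge\Delta/2$. The plan with window $\{1\}$ and anchor $5N/8$ costs at most $12/\Delta^2$, so $T^*(\nu)\le48/\Delta^2$. Every other $\nu$ has $\beta/(2d(\nu,\mu)^2)\le16\beta N/(k\Delta^2)$. This proves (4).

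Now give $k$ arms mean $1$, and give the others distinct means in $[-N^{-1/2},0]$. The choice $\nu=0$ with $D$ uniform has $T^*(\nu)=\infty$ and $d(\nu,\mu)^2\le2k/N$. Therefore $H_\beta(\mu)\ge\beta N/(4k)$. Also $V(\mu)\ge1/4$, so $T^*(\mu)\asymp1$ and $H_\beta(\mu)\asymp1+\beta N/k$.

**Equally spaced means.** Let $4m$ divide $N$ and $\mu_b=1-b/N$, and request one arm from each of $m$ equal clusters. In any plan, each representative is within $1/m$ of an anchor, so $V(\mu)\ge m^3$.

Conversely, suppose $d(\nu,\mu)\le\varepsilon:=1/(100m)$. Row $a$ of an optimal $D$ puts mass at least $3/4$ on means within $2\varepsilon$ of $\nu_a$. So an interval of length $\varepsilon$ contains at most $\frac43(5\varepsilon N+1)$ coordinates of $\nu$. Consequently, coordinates whose ranks differ by at least $N/(4m)$ are more than $\varepsilon$ apart. Placing each window at the middle of its cluster and the anchors at the quarter points gives $V(\nu)\le6m/\varepsilon^2$. Every other $\nu$ contributes $O(m^2)$ to the supremum, so $H_\beta(\mu)\asymp m^3$.

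**Table 1.** Coefficients of $\ln(1/\delta)$, up to universal constants.

| Instance | Lower bound of [1] | $T^*$ | $H_1$ | Upper bound of [1] |
|---|---|---|---|---|
| One outstanding arm | $1$ | $1$ | $N$ | $N$ |
| $k$ outstanding arms | $1$ | $1$ | $N/k$ | $N$ |
| Equally spaced, $m$ clusters | $m^2$ | $m^3$ | $m^3$ | $Nm^2$ |

In the first row, each bound in (1) is tight for its own criterion, so no sharper analysis can make them meet. In the second row with $k=N/4$, Algorithm 1 improves the upper bound from $N$ to $\ln^2N$. In the third row, neither bound in (1) has the right order when $1\ll m\ll N/\ln^2N$.

## 6 Conclusion

We have characterized the high-probability sample complexity of every RAI instance as $\delta\to0$, within a factor $O(\log^2N)$. It can exceed the expected sample complexity by a factor of order $N$. Two questions remain open.

1. Theorem 4 compares algorithms with $H_1$. It does not determine the best ratio between a single algorithm and the optimal algorithm tuned to each instance, which we only show to be $O(\log^2N)$.
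2. Can the guarantee of Theorem 3 be achieved in polynomial time?

## Appendix A. Proof of Theorems

We begin with the change of measure used for Theorems 1 and 4. Fix $h>0$ and let $t=\lfloor hL\rfloor$. An algorithm that has stopped is made to keep pulling arm 1 until time $t$.

Let $a_n$ be the $n$-th arm pulled. Under a reference law $\mathbb P_0$, the $n$-th reward is conditionally Gaussian with variance $1/4$ and mean $f_n$. Here $f_n$ depends on the past and on $a_n$, and is bounded uniformly in $\delta$. Put
$$S(\theta)=2\sum_{n\le t}(\theta_{a_n}-f_n)^2.$$

**Lemma 1.** *Let $\Theta\subset\mathbb R^N$ be finite and independent of $\delta$. Let $E$ be an event determined by time $t$, on which $\min_{\theta\in\Theta}S(\theta)\le bL$. Then, as $\delta\to0$,*
$$\sum_{\theta\in\Theta}\mathbb P_\theta(E)\ge\delta^{b+o(1)}\big(\mathbb P_0(E)-o(1)\big).$$

**Proof of Lemma 1.** Let $\xi_n$ be the $n$-th reward minus $f_n$. The log-likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ at time $t$ is
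$$4\sum_{n\le t}(\theta_{a_n}-f_n)\xi_n-S(\theta).$$
Under $\mathbb P_0$, the first term is a martingale sum with variance $O(L)$. By Chebyshev's inequality, with probability $1-o(1)$ it exceeds $-L^{2/3}$ for all $\theta\in\Theta$. When this and $E$ both hold, the likelihood ratios sum to at least $e^{-bL-L^{2/3}}$. Integrating gives the claim. ∎

### A.1 Proof of Theorem 1

Fix $0<h<H_\beta(\mu)$. Choose $\nu$ and $v$ with
$$\rho(\nu)^2<v<\frac1{2h},\qquad 2h\,d(\nu,\mu)^2<\beta.$$
Take $\mathbb P_0=\mathbb P_\nu$, which is defined even if $\nu$ has ties.

We first show that the algorithm rarely stops by time $t$ under $\nu$, using the mixed-alternative argument of [2]. Fix an answer $O$. There is a finitely supported distribution on $\neg O$ with $\mathbb E(\lambda_a-\nu_a)^2<v$ for every $a$. Otherwise, the convex hull of the vectors $((\lambda_a-\nu_a)^2)_a$, $\lambda\in\neg O$, would miss the open set $(-\infty,v)^N$. A separating hyperplane would then give a probability vector $w$ witnessing $\rho(\nu)^2\ge v$.

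Since the inequalities are strict, we may take the support to consist of vectors with distinct coordinates for which $O$ is wrong. For every sequence of pulls, the minimum of $S(\lambda)$ over this support is at most its average, and hence at most $2vhL$.

Apply Lemma 1 to $E=\{\tau\le t,\text{ output }O\}$. The left side is $O(\delta)$ and $2vh<1$, so $\mathbb P_0(E)\to0$. There are finitely many answers, so $\mathbb P_0(\tau>t)\to1$.

By Birkhoff's theorem, a matrix attaining $d(\nu,\mu)$ is an average of permutation matrices. Averaging again gives $\min_\pi S(\pi\mu)\le2hL\,d(\nu,\mu)^2$ for every sequence of pulls. Lemma 1 yields
$$\sum_\pi\mathbb P_{\pi\mu}(\tau>t)\ge\delta^{2h\,d(\nu,\mu)^2+o(1)}>N!\,\delta^\beta$$
for small $\delta$. Hence $Q_{\beta,\delta}\ge t$. Letting $h\uparrow H_\beta(\mu)$ completes the proof. ∎

### A.2 Proof of Theorem 2

Assume $x$ is sorted. We prove the equivalent statement
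$$V(x)/10\le\rho(x)^{-2}\le8V(x).\tag{5}$$
We write out the arguments for lower boundaries. Those for upper boundaries follow by reversing the order.

**Claim 1.** $\rho(x)^{-2}\le8V(x)$.

**Proof of Claim 1.** Assume $V(x)<\infty$, take an optimal plan, and let $O_i=W_i$. Define an allocation $n$ by giving each rank its own terms in the plan cost. For each cluster, also add $1/(s_i^-(x_{q_i}-x_{l_i})^2)$ to each of the $s_i^--1$ ranks in $[l_i,K_i]$, and do the same at the upper boundary. These additions total at most the window terms, so $\sum_bn_b\le2V(x)$.

Fix a cluster and write $q,l,s$ for $q_i,l_i,s_i^-$. Every $b\ge l$ now has $n_b\ge1/(s(x_q-x_b)^2)$. Suppose $\lambda$ has distinct coordinates and gives some $a\in W_i$ a rank greater than $K_i$. Put $z=(x_q+x_l)/2$.

- If $\lambda_a\le z$, then $x_a-\lambda_a\ge(x_a-x_l)/2$, so $n_a(x_a-\lambda_a)^2\ge1/4$.
- Otherwise, at least $K_i+1$ coordinates of $\lambda$ exceed $z$, and at least $s$ of them have index $b\ge l$. Each of these has $\lambda_b-x_b\ge(x_q-x_b)/2$, so $n_b(\lambda_b-x_b)^2\ge1/(4s)$.

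Thus $\sum_bn_b(\lambda_b-x_b)^2\ge1/4$ on $\neg O$. Normalizing $n$ proves the claim. ∎

**Claim 2.** $V(x)\le10\rho(x)^{-2}$.

**Proof of Claim 2.** Assume $\rho(x)>0$. Let $(O,w)$ attain it, and put $n=w/\rho(x)^2$. Then $\sum_bn_b(\lambda_b-x_b)^2\ge1$ on $\neg O$. In particular $x\notin\neg O$, which forces $O_i\subseteq(K_{i-1},K_i]$.

Fix $i<m$ with $r_i>0$, and let $q=\max O_i$. Let $F(z)$ be the sum of the $K_i+1$ smallest numbers among $n_b(z-x_b)_+^2$, $1\le b\le N$.

For $a\in O_i$ and $z\le x_a$, we may take these $K_i+1$ indices to include $a$. Lower $x_a$ to $z$, and raise the other chosen coordinates to $z$ where necessary. The result lies in $\neg O$, so
$$n_a(x_a-z)^2+F(z)\ge1.$$
Since $F(z)=0$ for $z\le x_N$, we have $n_a>0$. Choose
$$z=\min_{a\in O_i}\big(x_a-(2n_a)^{-1/2}\big).$$
Then $F(z)\ge1/2$. Hence the first rank $l$ with $x_l<z$ exists and satisfies $q<l\le K_i+1$. Take it as the anchor, with slack $s=K_i+2-l$. Every $a\in O_i$ has $(x_a-x_l)^{-2}\le2n_a$.

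The numbers with $b<l$ vanish, so $F(z)$ is the sum of the $s$ smallest with $b\ge l$. Therefore fewer than $s$ ranks $b\ge l$ have $n_b(z-x_b)^2<1/(2s)$. Call these exceptional. Every other $b>K_i$ has $\phi_i(b)\le2n_b$. The values of $\phi_i$ at exceptional ranks sum to at most $(x_q-x_l)^{-2}\le2n_q$.

Do this at both boundaries of every cluster, using $O_i$ in place of $W_i$. The window terms total at most $4\sum_bn_b$, the nonexceptional maxima at most $2\sum_bn_b$, and the exceptional terms at most $4\sum_bn_b$. The cost is therefore at most $10\rho(x)^{-2}$.

Finally, replace $O_i$ by the $r_i$ ranks in $[\min O_i,\max O_i]$ with the smallest window terms. The window term is convex in $x_a$ between the anchors, so these ranks can be taken consecutive. The replacement does not increase any $\phi_i(b)$, and gives a valid plan. ∎

### A.3 Proof of Theorem 3

The proof has three parts. Lemma 2 controls the noise. Lemmas 3 and 4 show that the average of the candidates is easy whenever they agree. Claims 3 and 4 then establish correctness and the sample complexity.

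Define the *energy* of a call to $\mathrm{Probe}(w,n)$ with output $y$ as $Z=n\|y-\mu\|_w^2$.

**Lemma 2.** *Conditionally on the past, $\mathbb Ee^Z\le2^{N/2}$.*

**Proof of Lemma 2.** The variables $X_a=\sqrt{nw_a}(y_a-\mu_a)$ are conditionally independent, centered and $\frac12$-subGaussian. With $G$ an independent standard Gaussian, $\mathbb Ee^{X_a^2}=\mathbb Ee^{\sqrt2GX_a}\le\mathbb Ee^{G^2/4}=\sqrt2$. ∎

**Lemma 3.** *Let $\nu$ be sorted, $\theta\in\mathbb R^N$, $\alpha>0$, and $e_a=|\theta_a-\nu_a|$. Call a rank $g$ good if*
$$\sum_a\frac{e_a^2}{1+|a-g|}\le\alpha^2.$$
*There is a sorted vector $y$ with $d(y,\theta)\le18\alpha$ and $y_g=\nu_g$ at every good rank.*

**Proof of Lemma 3.** We build a block diagonal matrix $D$. At a good rank, put $y_g=\nu_g$ and $D_{gg}=1$. This row costs at most $\alpha^2$.

Let $I$ be a maximal interval of bad ranks, with adjacent good ranks $g<g'$. Its *range* is $[\nu_{g'},\nu_g]$, with an infinite endpoint when a neighbor is missing. It suffices to find values $(y_a)_{a\in I}$ in this range, and a doubly stochastic block whose rows cost at most $(18\alpha)^2$. Sorting the values and the rows within each block then finishes the proof.

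Call $j\in I$ an *outlier* if $\theta_j$ is more than $6\alpha$ from the range. We hide each outlier among non-outliers.

*Nested sets.* Suppose $\theta_j>\nu_g+6\alpha$, and put $k_j=j-g+1$. Then $e_j>6\alpha$ and $\sum_{g<a\le j}e_a^2\le k_j\alpha^2$. So $k_j>36$, and
$$S_0=\{a\in(g,j]:e_a\le2\alpha\}$$
has at least $k_j-1-k_j/4\ge k_j/2$ elements. None of them is an outlier. Their $\theta$-values, together with $\theta_j$, lie in $[\nu_j-2\alpha,\theta_j]$, which has length at most $2e_j$.

Repeatedly bisect this interval and keep the half containing more of the remaining elements of $S_0$. This gives sets $S_0\supseteq S_1\supseteq\cdots$ with $|S_i|\ge2^{-i-1}k_j$, whose $\theta$-values have diameter at most $2^{1-i}e_j$. Stop at the first $\ell$ with $2^{1-\ell}e_j\le6\alpha$. Then
$$2^\ell<\frac{2e_j}{3\alpha}<\frac{e_j^2}{9\alpha^2}.$$
Treat outliers below the range symmetrically, with $k_j=g'-j+1$. Since $g$ and $g'$ are good,
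$$\sum_{\text{outliers }j}e_j^2/k_j\le2\alpha^2.\tag{6}$$

*The matrix.* For an outlier $j$, let $U_i$ be the uniform probability vector on its set $S_i$, and let $U_{-1}$ be the unit mass at $j$. Put
$$F^j=U_{-1}U_\ell^\top+\sum_{i=0}^\ell U_iU_{i-1}^\top.$$
The vectors of row sums and column sums of $F^j$ both equal $\sum_{i=-1}^\ell U_i$. This vector is $1$ at $j$ and $0$ at other outliers. At a non-outlier it is at most $2^{\ell+2}/k_j\le4e_j^2/(9\alpha^2k_j)$.

By (6), the row sums of $\sum_jF^j$ are at most $8/9$ at non-outliers. Adding nonnegative diagonal entries there makes the matrix doubly stochastic.

*The values.* Put $z_a=\theta_a$ at non-outliers. At an outlier $j$, let $z_j$ be the $\theta$-value of any element of its set $S_\ell$. With these values, row $j$ costs at most $36\alpha^2$. A non-outlier row costs at most
$$\sum_j\sum_{i\ge0}\frac{2^{i+1}}{k_j}\big(2^{2-i}e_j\big)^2=64\sum_j\frac{e_j^2}{k_j}\le128\alpha^2<(12\alpha)^2.$$
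Every $z_a$ is within $6\alpha$ of the range. Let $y_a$ be $z_a$ clipped to the range. By Minkowski's inequality, every row now costs at most $(18\alpha)^2$. ∎

**Lemma 4.** *Let $R,\varepsilon>0$ satisfy $102\,\varepsilon\sqrt{1+\ln N}\le R\sqrt\beta$. Let $\theta$ be a finitely supported random vector that always has $\gamma_\beta(\theta)\ge R$. If $\mathbb E(\theta_a-\nu_a)^2\le\varepsilon^2$ for all $a$, then $\rho(\nu)\ge R/26$.*

**Proof of Lemma 4.** Relabel the arms so that $\nu$ is sorted, and put $\alpha^2=32\varepsilon^2(1+\ln N)$. The sum defining a good rank has expectation at most $2\varepsilon^2(1+\ln N)$. So each rank is bad with probability at most $1/16$. Lemma 3 gives a random sorted vector $y$ with
$$\mathbb P(y_b\ne\nu_b)\le\tfrac1{16}\ \text{ for every }b,\qquad d(y,\theta)\le18\alpha<R\sqrt\beta.$$
Since $\gamma_\beta(\theta)\ge R$, the second property forces $\rho(y)\ge R$. By (5), $V(y)\le10/R^2$.

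Take an optimal plan for each realization of $y$. We round these random plans to one plan for $\nu$. For a cluster $i$ with $r_i>0$, let $q$ be the last rank of its random window, and let $l$ and $u$ be its anchors. Choose the following medians, each in the support of the relevant distribution:

- $q^*$, a median of $q$;
- $l^*$, a median of $l$ conditional on $q\ge q^*$;
- $u^*$, a median of $u$ conditional on $q\le q^*$.

The window ending at $q^*$ and these anchors are admissible, and so define a plan for $\nu$. Denote its competitor terms by $\phi_i^*$.

Fix $0\le j<r_i$. The event $\{q\ge q^*,\,l\le l^*\}$ has probability at least $1/4$. With probability at least $1/8$, it holds and $y$ agrees with $\nu$ at ranks $q^*-j$ and $l^*$. In that case $0<y_{q-j}-y_l\le\nu_{q^*-j}-\nu_{l^*}$. Therefore
$$(\nu_{q^*-j}-\nu_{l^*})^{-2}\le8\,\mathbb E(y_{q-j}-y_l)^{-2}.$$

Now fix $b>K_i$. With probability at least $1/8$, we have $q\ge q^*$ and $l\ge l^*$, and $y$ agrees with $\nu$ at ranks $q^*$ and $b$. In that case the random slack is at most the chosen slack, and $y_q-y_b\le\nu_{q^*}-\nu_b$. Therefore
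$$\phi_i^*(b)\le8\,\mathbb E\phi_i(b)\le8\,\mathbb E\max_{i'}\phi_{i'}(b).$$

The upper boundary is symmetric. The last bound does not depend on $i$, so it also bounds $\max_i\phi_i^*(b)$. Summing all terms gives $V(\nu)\le8\,\mathbb EV(y)\le80/R^2$. By (5), $\rho(\nu)\ge R/\sqrt{640}\ge R/26$. ∎

**Claim 3.** *Algorithm 1 is $\delta$-PC.*

**Proof of Claim 3.** Step (e) occurs at most once per stage and uses fresh samples. If it outputs a wrong answer in stage $k$, then $\mu\in\neg O$, so its probe has energy above $B\kappa^2=L+N+k$. By Lemma 2 and Markov's inequality, the total error probability is at most $\sum_{k\ge1}2^{N/2}e^{-L-N-k}\le\delta$. ∎

A stage has total probe size at most $44B$, and hence at most $44\cdot2^J$ probes. Define its *good event* $\psi$ to be that their energies sum to at most $2B\varepsilon^2$. Since $B\varepsilon^2\ge\beta L$, repeated use of Lemma 2 gives, conditionally on reaching the stage,
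$$\mathbb P(\psi^c)\le2^{22N2^J}e^{-2\beta L}\le\delta^\beta\tag{7}$$
once $\beta L\ge22N2^J$.

**Claim 4.** *If a stage has $\gamma_\beta(\mu)\ge103J\kappa$ and $\psi$ holds, the algorithm stops in that stage.*

**Proof of Claim 4.** The first probe satisfies $\|\hat y-\mu\|_\infty\le\sqrt{2N}\,\varepsilon\le N\varepsilon$. Thus $\mu\in\mathcal X$, and clipping to $\mathcal X$ never increases an error. Some grid point $\theta^*\in\mathcal X$ has $\|\theta^*-\mu\|_\infty\le\varepsilon/4$. By the Lipschitz property, $\gamma_\beta(\theta^*)\ge103J\kappa-\kappa/4$, so $\theta^*\in\Theta$.

*Episodes ending at (c).* In such an episode, the weighted mean of $\|\theta-y^0\|_w^2$ is
$$\sum_aw_a\mathrm{Var}(\theta_a)+\|\nu-y^0\|_w^2>\varepsilon^2.$$
So the total weight is multiplied by at most $e^{-1/(8N^2)}$. Each individual multiplier has the form $1-x$ with $0\le x\le1/2$, and is therefore at least $e^{-2x}$. After $A$ such episodes, with the sum running over them,
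$$\exp\Big(-\frac{\sum\|\theta^*-y^0\|_w^2}{4N^2\varepsilon^2}\Big)\le\omega(\theta^*)\le(4N+1)^Ne^{-A/(8N^2)}.$$
We have $\|\theta^*-y^0\|_w^2\le\varepsilon^2/8+2\|y^0-\mu\|_w^2$. On $\psi$, we also have $\sum\|y^0-\mu\|_w^2\le2^{J+1}\varepsilon^2$. Taking logarithms gives
$$A\le8N^3\ln(4N+1)+A/4+8\cdot2^J.$$
Since $N^3\ln(4N+1)\le N^5\le2^J$, we get $A\le22\cdot2^J$. These episodes have total size at most $22B$.

*Episodes ending at (d).* If an episode ends at index $j$, then
$$\|y^j-\mu\|_w^2+\|y^{j-1}-\mu\|_w^2>\varepsilon^2/2.$$
Its last two probes thus have combined energy at least $n_j\varepsilon^2/4$, while its total size is below $2n_j$. On $\psi$, these episodes have total size at most $16B$.

*Termination.* The two types together use at most $38B<40B$, so some episode reaches (e). In that episode, all variances are at most $\varepsilon^2$. Since $J\ge\sqrt{1+\ln N}$, Lemma 4 applies with $R=102J\kappa$ and gives $\rho(\nu)\ge102J\kappa/26>3J\kappa$.

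The checks that were passed give $\|y^J-\nu\|_w\le(J+1)\varepsilon$. On $\psi$, both $y^J$ and $y$ are within $\sqrt2\,\varepsilon$ of $\mu$ in $\|\cdot\|_w$. Using $\varepsilon\le\kappa$ and $J\ge5$,
$$\inf_{\lambda\in\neg O}\|y-\lambda\|_w\ge\rho(\nu)-(J+4)\varepsilon>(2J-4)\kappa>\kappa.$$
So the algorithm stops. ∎

To conclude, an instance has $V(\mu)<\infty$, so $\gamma_\beta(\mu)>0$ by (3) and (5). Let $k^*$ be the first stage with $\gamma_\beta(\mu)\ge103J\kappa$. As $\delta\to0$, we have $k^*=O(\ln L)$ and
$$2^{k^*}\le(4+o(1))(103J)^2H_\beta(\mu)L.$$
By (7) and Claim 4, the algorithm stops by stage $k^*$ with probability at least $1-\delta^\beta$, under every relabelling. A probe of size $n$ uses at most $n+N$ pulls, so the number of pulls through this stage is at most
$$88\cdot2^{k^*}+44N2^Jk^*=O\big(J^2H_\beta(\mu)\big)L+o(L).$$
This proves Theorem 3. ∎

### A.4 Proof of Theorem 4

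We use an idea from [10]: make every promising arm appear to deteriorate slowly as it is sampled. Put
$$M=\lfloor\tfrac12\log_2N\rfloor,\qquad h=M^2/100,\qquad n_0=4hL/N.$$
Define $f(n)=1$ for $n\le n_0$, and $f(n)=1-j/M$ for $2^{j-1}n_0<n\le2^jn_0$ with $1\le j\le M$. Put $f(n)=0$ for larger $n$. Under $\mathbb P_0$, the $n$-th pull of an arm $a\le N/2$ has mean $f(n)$. All other arms always have mean $0$.

Let $N_a$ be the number of pulls of arm $a$ by time $t=\lfloor hL\rfloor$. Define $\theta_a=f(N_a)$ for $a\le N/2$, and $\theta_a=0$ otherwise. Fewer than $N/4$ arms have $N_a>n_0$. Hence $\theta$ belongs to the finite set $\Theta$ of vectors in $\{0,1/M,\dots,1\}^N$ with at least $N/4$ ones and at least $N/2$ zeros.

An arm $a\le N/2$ with $\theta_a=1-j/M$ and $j\ge1$ has $N_a>2^{j-1}n_0$. Its contribution to $S(\theta)$ is at most
$$2\sum_{i=0}^{j-1}2^in_0\Big(\frac{j-i}M\Big)^2\le\frac{12\cdot2^jn_0}{M^2}\le\frac{24N_a}{M^2},$$
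because $\sum_{u\ge1}u^22^{-u}=6$. The other arms contribute nothing. Thus $S(\theta)\le0.24L$ on every trajectory.

For an arm $o$, let $\theta^o$ be $\theta$ with coordinate $o$ set to $0$. Since $N\ge4^M$, this increases $S$ by at most
$$2\cdot2^Mn_0\le0.08\,M^22^{-M}L\le0.09L.$$

Perturb each of the finitely many possible vectors $\theta$ and $\theta^o$, independently of $\delta$, so that all have distinct coordinates and $o$ is the worst arm of $\theta^o$. A perturbation of size $\zeta$ changes $S$ by $O(\zeta L)$. For small enough $\zeta$, both $S(\theta)$ and $S(\theta^o)$ remain at most $L/2$, and every perturbed $\theta$ has $\theta_{(N/4)}-\theta_{(N/2+1)}\ge0.8$. By (4) with $k=N/4$, every perturbed $\theta$ has $H_1(\theta)\le100$.

Returning $o$ is wrong under each perturbed $\theta^o$. Lemma 1 with $b=1/2$ therefore gives $\mathbb P_0(\tau\le t,\text{ output }o)\to0$ for every $o$. So $\mathbb P_0(\tau>t)\to1$. A second application, to the perturbed set $\Theta$, gives
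$$\sum_{\theta\in\Theta}\mathbb P_\theta(\tau>t)\ge\delta^{1/2+o(1)}>|\Theta|\,\delta$$
for small $\delta$. Since $\Theta$ is finite, some fixed $\mu\in\Theta$ has $Q_{1,\delta}(\mathcal A,\mu)\ge\lfloor hL\rfloor$ along a sequence $\delta\to0$. ∎
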